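\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}

\title[Approximate uniform log-concavity of sums]{Approximate uniform log-concavity of sums of i.i.d.\ isotropic vectors under Poincar\'e-type inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $S_N$ be the normalized sum of $N$ independent copies of an isotropic random vector in $\R^n$ which satisfies a Poincar\'e-type inequality with constant $\sigma^2$. We prove that for $0<\eps\le 1/2$, the law of $S_N$ lies within total variation distance $2n\exp(-c\eps^2N)$ of a probability measure $e^{-V}dx$ with $V''\ge(1-\eps)I$, where $c>0$ depends on $\sigma$ only. For fixed $\sigma$ and $\eps$, a number of summands of order $\log n$ thus suffices, and in general this order is necessary. The summands need not have a density.
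\end{abstract}

\maketitle

\section{Introduction}

A Poincar\'e-type inequality is one of the weakest standard hypotheses leading to dimension-free concentration, and uniform log-concavity is one of the strongest. The gap is visible at every order. F.~G\"otze and H.~Sambale \cite{GS} showed that a Poincar\'e-type inequality turns bounds on the derivatives of $f$ up to order $k$ into exponential integrability of $|f|^{1/k}$. For uniformly log-concave measures the exponent is $2/k$, see \cite{AW,BGS}. One expects the central limit theorem to close such gaps for sums of $N$ independent vectors in $\R^n$, but normal approximation in total variation generally requires $N\gg n$. We show that uniform log-concavity sets in much earlier. For identically distributed isotropic summands with a bounded Poincar\'e constant, it holds up to a small error once $N\gg\log n$.

Sums under Poincar\'e-type inequalities have been studied extensively. By S.\,G.~Bobkov and M.~Ledoux \cite{BL}, Lipschitz functions of the normalized sum have subgaussian tails up to level $\sqrt N$. Rates in the entropic central limit theorem go back to \cite{ABBN,JB}; see \cite{DWX} for a recent multivariate version. T.~Courtade, M.~Fathi and A.~Pananjady \cite{CFP} obtained the rate $\sqrt{n/N}$ in Wasserstein distance by means of Stein kernels, and M.~Fathi \cite{F} introduced kernels of higher order. These limit theorems measure the distance to the Gaussian law. Expansions of all orders are known for the entropy in fixed dimension \cite{BCG}, and for Laplace integrals whose dimension is small compared to the large parameter \cite{KK}. Exact unimodality and log-concavity of high convolutions on the line were investigated in \cite{BK,OR}, and they may fail for all $N$.

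Throughout, $X$ is a random vector in $\R^n$ with law $\mu$. We assume that $X$ is \emph{isotropic}, i.\,e.\ $\E X=0$ and $\mathrm{Cov}(X)=I$, and that
\begin{equation}\label{PI}
\mathrm{Var}_\mu(f)\le\sigma^2\int|\nabla f|^2\,d\mu
\end{equation}
for all bounded smooth $f$. Necessarily $\sigma\ge1$. For independent copies $X_1,\dots,X_N$ of $X$, put
$$S=S_N=\frac{X_1+\dots+X_N}{\sqrt N}.$$
A probability measure is \emph{$\lambda$-uniformly log-concave} if it has a density $e^{-V}$ such that $V-\lambda|x|^2/2$ is convex. We write $\TV(\mu,\nu)=\sup_D|\mu(D)-\nu(D)|$, identifying random vectors with their laws, and $G$ is a standard Gaussian vector independent of the $X_j$. The letter $K$ stands for a number of the form $(2\sigma)^C$, where the absolute constant $C\ge1$ may change from one occurrence to the next.

Our main result is the following.

\begin{theorem}\label{main}
Let $X$ be isotropic and satisfy \eqref{PI}. For all $n,N\ge1$ and $0<\eps\le1/2$, there is a $(1-\eps)$-uniformly log-concave probability measure $\nu$ on $\R^n$ such that
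\begin{equation}\label{mainbound}
\TV(S_N,\nu)\le 2n\exp\Big(-\frac{\eps^2N}{K}\Big).
\end{equation}
\end{theorem}

Here $\mu$ may be singular, and $\nu$ may be almost singular with respect to the standard Gaussian law. For fixed $\sigma$, the bound is small as soon as $N$ is a large multiple of $\eps^{-2}\log(2n)$. Neither the logarithm nor the power of $\eps$ can be improved (Proposition \ref{sharp}). We have not optimized the dependence on $\sigma$, and we claim no upper bound on $V''$.

The Kannan--Lov\'asz--Simonovits conjecture has recently been proved: isotropic log-concave measures satisfy \eqref{PI} with an absolute constant. See P.~Bizeul, B.~Klartag and J.~Lehec \cite[Theorem 1.1]{BKL}, who build on a criterion of Song and Zhang. Hence:

\begin{corollary}
If $X$ is isotropic and log-concave, then Theorem \ref{main} holds with an absolute constant in place of $K$.
\end{corollary}

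Theorem \ref{main} rests on two results which may be useful elsewhere. The first provides a polynomial $H$ for which $S_N$ nearly obeys the integration by parts formula of the density $e^{-H}$. By a \emph{test function} we mean a smooth $\phi\colon\R^n\to\R$ such that $\phi$ and $\nabla\phi$ grow at most polynomially.

\begin{theorem}\label{expansion}
Let $X$ be isotropic and satisfy \eqref{PI}. There is $K_0=(2\sigma)^C$, with $C\ge1$ absolute, with the following property. If $d\in\mathbb N$ and $\delta:=K_0\sqrt{d/N}\le1$, there is a polynomial $H$ of degree at most $d+1$ such that for all $i\le n$ and all test functions $\phi$, we have $\|\partial_iH(S)\|_2\le2$ and
\begin{equation}\label{IBP}
\big|\E\,\partial_iH(S)\phi(S)-\E\,\partial_i\phi(S)\big|
\le\delta^d\Big(\|\phi(S)\|_2+\big\|\E\big(\nabla\phi(S)\mid X_1,\dots,X_{\lceil N/2\rceil}\big)\big\|_2\Big).
\end{equation}
If moreover $d\ge\log n$, then
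\begin{equation}\label{Hess}
\E\sup_{|y|\le\sqrt d}|H''(S+y)-I|_\Op\le\delta.
\end{equation}
\end{theorem}

The polynomial $H$ is an Edgeworth-type expansion of the negative log-density. It is written in the Appell polynomials of $S_N$, whose lower order derivatives are all centered. This is the centering used in \cite[Theorem 1.2]{GS}, and it keeps the coefficients bounded independently of $n$.

Inequality \eqref{Hess} makes $H$ convex near typical points. This does not yet give log-concavity, because a segment between two typical points usually leaves the typical set. The second result passes from local to global convexity.

\begin{theorem}\label{local}
Let $\nu=e^{-U}dx$ be $\frac12$-uniformly log-concave with $U$ finite. Let $D\subset\R^n$ be compact with $\nu(D)>0$, let $\rho\ge2$, and let $W\in\mathcal C^2(\R^n)$ satisfy
$$0<W''\le I\quad\text{and}\quad|\nabla W|\le L\qquad\text{on }D_\rho:=\{x\colon\mathrm{dist}(x,D)\le\rho\}.$$
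Then there is a convex $L$-Lipschitz function $F$ on $\R^n$ such that
$$\int\min(1,|F-W|)\,d\nu\le34\,(1+L)\,\nu(D)^{-1/2}e^{-\rho^2/64}.$$
\end{theorem}

The proof adapts D.~Cordero-Erausquin's transport argument \cite{CE} to a measure preserving map which is a composition of two gradients. Since Theorem \ref{local} presupposes a log-concave reference measure, we apply it within a continuity argument which starts from the Gaussian law.

\subsection*{Outline}
Section 2 contains the proofs of Theorems \ref{expansion}, \ref{local} and \ref{main}, in this order. In Section 3 we derive a Lipschitz representation of $S_N$ and higher order concentration under convex conditioning, and we discuss sharpness.

\section{Proofs}

Recall that \eqref{PI} implies exponential integrability of $|X|$, extends by truncation to all smooth functions with square integrable gradient, and holds for $S$ with the same constant by tensorization. A $\frac12$-uniformly log-concave measure $\nu$ satisfies \eqref{PI} with $\sigma^2=2$, and
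\begin{equation}\label{Maurey}
\nu\big(\mathrm{dist}(\cdot,D)\ge r\big)\le\nu(D)^{-1}e^{-r^2/8}.
\end{equation}
See \cite{L} for these facts.

Let $T\in(\R^n)^{\otimes r}$, $r\ge2$. Any splitting of its indices into two nonempty sets, inputs and outputs, turns $T$ into an operator between Euclidean spaces. Let $|T|_\flat$ be the largest of the resulting operator norms. This norm does not increase under symmetrization. We write $T[A]$ for the contraction of the last indices of $T$ with a tensor $A$, and $z^k$ for $z^{\otimes k}$. The following device is familiar from bounds for graph sums, cf.\ \cite{MS}.

\begin{lemma}\label{network}
Let some indices of the tensors $T_1,\dots,T_q$ be contracted in pairs, each pair joining two different tensors. Regard a contracted index as an output of the earlier tensor and an input of the later one, and declare each free index an input or an output. If every $T_l$ has an input and an output, the resulting operator has norm at most $\prod_l|T_l|_\flat$.

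In particular, if $T''$ arises by contracting $T$ with $T'$ along at least one pair, and both keep a free index, then $|T''|_\flat\le|T|_\flat|T'|_\flat$.
\end{lemma}

\begin{proof}
Up to permutations of factors, the operator is the composition of the maps $T_l\otimes\mathrm{Id}$. For the second claim, split the free indices into two nonempty sets. Then $T$ and $T'$ can be ordered so that the first has a free input and the second a free output.
\end{proof}

Let $\kappa_r$ be the cumulant tensors of $X$, and put $h=N^{-1/2}$. Near $z=0$,
$$\Lambda(z):=\log\E e^{\langle z,S\rangle}=\sum_{r\ge2}h^{r-2}\,\frac{\kappa_r[z^r]}{r!}.$$
The \emph{Appell polynomials} $A_k$ of $S$ take values in symmetric tensors and are defined by
$$e_z(x):=e^{\langle z,x\rangle-\Lambda(z)}=\sum_{k\ge0}\frac{A_k(x)[z^k]}{k!}.$$
We have $\E A_k(S)=0$ for $k\ge1$, and $\nabla(T[A_k])=k\,T[A_{k-1}]$ for symmetric $T$. Moreover, $\E\,e_z(S)e_w(S)=e^{\Psi(z,w)}$, where
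\begin{equation}\label{Psi}
\Psi(z,w)=\Lambda(z+w)-\Lambda(z)-\Lambda(w)=\sum_{a,b\ge1}h^{a+b-2}\,\frac{\kappa_{a+b}[z^a,w^b]}{a!\,b!}.
\end{equation}
For log-concave measures and $a=1$, bounds like (i) below are a step in \cite{BKL}.

\begin{lemma}\label{Appell}
\textup{(i)} As an operator with $a\ge1$ inputs and $b\ge1$ outputs, $\kappa_{a+b}$ has norm at most $a!\,b!\,(2\sigma)^{a+b}$.

\textup{(ii)} For $b,k\ge1$,
$$\E\,A_b(S)\otimes A_k(S)=b!\,k!\sum_{v=1}^{\min(b,k)}h^{b+k-2v}\,\Gamma_{bkv},$$
where $\Gamma_{bkv}\colon(\R^n)^{\otimes k}\to(\R^n)^{\otimes b}$ does not depend on $h$ and has norm at most $(4\sigma)^{b+k}/v!$. In particular, $\|T[A_k(S)]\|_2\le(K\sqrt k)^k|T|_\HS$ for $T$ of order $k\le N$.

\textup{(iii)} Let $\log n\le d\le N/4$ and $0\le k\le d$, and let $T$ have order at least $k+2$. Regard $M=T[A_k(S)]$ as a matrix whose rows are given by the first index. Then $\E|M|_\Op\le(K\sqrt d)^k|T|_\flat$.
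\end{lemma}

\begin{proof}
(i) Take $N=1$. All derivatives of $T[A_k]$ of order less than $k$ are centered. Applying \eqref{PI} $k$ times, as in \cite{GS}, gives $\|T[A_k(X)]\|_2\le\sigma^kk!\,|T|_\HS$. Thus $g_{ab}=\E A_a\otimes A_b/(a!\,b!)$ has operator norm at most $\sigma^{a+b}$. Now expand
$$\Psi(z,w)=\log\Big(1+\sum_{a,b\ge1}g_{ab}[z^a,w^b]\Big).$$
The part of bidegree $(a,b)$ is a sum of at most $2^{a+b}$ products $g_{a_1b_1}\otimes\dots\otimes g_{a_lb_l}$, with coefficients in $[-1,1]$. Each has norm at most $\sigma^{a+b}$. Symmetrizing within the two groups of indices yields $\kappa_{a+b}/(a!\,b!)$.

(ii) Expand $\Psi^v/v!$ in the same way, using \eqref{Psi} and (i). For the last claim, note that $h^{2(k-v)}k!/v!\le1$ if $k\le N$.

(iii) We may assume $k\ge1$. Put $q=\lceil d/k\rceil$ and $m=2qk\le4d\le N$. Comparing coefficients in $\E\prod_le_{z_l}(S)=\exp(\Lambda(\sum_l z_l)-\sum_l\Lambda(z_l))$ gives the diagram formula, cf.\ \cite{GiS}:
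$$\E\,A_k(S)^{\otimes2q}=\sum_\pi\bigotimes_{J\in\pi}h^{|J|-2}\kappa_{|J|}.$$
Here $\pi$ runs over the partitions of the $m$ indices in which every block meets at least two of the $2q$ factors. Hence $\E(MM^T)^q$ is a sum of networks, each consisting of a chain of $2q$ copies of $T$ and one cumulant per block. Place each cumulant directly after the first copy of $T$ which it meets. Then Lemma \ref{network} applies, and by (i),
$$|\E(MM^T)^q|_\Op\le|T|_\flat^{2q}(2\sigma)^m\sum_\pi\prod_{J\in\pi}|J|!\,h^{|J|-2}.$$
The last sum is at most $m!$ times the coefficient of $y^m$ in $\exp(y^2/(1-hy))$. Evaluating at $y=\sqrt m/2$ bounds it by $(4\sqrt m)^m$. Finally, $\E|M|_\Op^{2q}\le n\,|\E(MM^T)^q|_\Op$ and $n^{1/(2q)}\le e^{k/2}$.
\end{proof}

The moments of $S$ and the coefficients of $A_k$ are polynomials in $h$. In the next lemma we treat $h$ as an indeterminate. At $h=0$, the expectation becomes the Gaussian one.

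\begin{lemma}\label{formal}
There are symmetric tensors $Q_{jk}$ of order $k+1$, where $j\ge0$ and $1\le k\le j+1$, which do not depend on $h$ and satisfy $Q_{01}=I$,
\begin{equation}\label{Qbound}
|Q_{jk}|_\flat\le K^j(j+1)^{(j+1-k)/2},
\end{equation}
and, as formal power series in $h$,
\begin{equation}\label{formalid}
\sum_{j,k}h^j\,\E\,Q_{jk}[A_k(S)]\,e_z(S)=z.
\end{equation}
\end{lemma}

\begin{proof}
For a polynomial $f(x,z)$, let $\mathcal Gf=e^{\Psi(z,\nabla_x)}f|_{x=0}$. Then $\mathcal G$ fixes functions of $z$, and $\mathcal G(T[x^k])=\E\,T[A_k(S)]e_z(S)$. Commuting $x_i$ with $e^{\Psi(z,\nabla_x)}$ gives $\mathcal G(x_if)=\mathcal G((\partial_{w_i}\Psi)(z,\nabla_x)f)$. Since $\kappa_2=I$, this reads
\begin{equation}\label{rule}
\mathcal G(z_if)=\mathcal G(x_if)-\sum_{\substack{a\ge1,\ b\ge0\\a+b\ge2}}\frac{h^{a+b-1}}{a!\,b!}\,\mathcal G\big(\kappa_{a+b+1}[e_i,z^a,\nabla_x^b]f\big).
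\end{equation}

Call a vector-valued polynomial $h^jT[x^k,z^l]$ a term of type $(j,k,l)$. Start from the term $z$, of type $(0,0,1)$. Whenever $l\ge1$, apply \eqref{rule} to the first $z$-index. Without changing its image under $\mathcal G$, this replaces the term by
\begin{itemize}
\item[(a)] a term of type $(j,k+1,l-1)$ with the same tensor, and
\item[(b)] for each $(a,b)$ with $b\le k$, a term of type $(j+s,k-b,l+a-1)$, where $s=a+b-1\ge1$.
\end{itemize}
The tensor in (b) is $-1/(a!\,b!)$ times a sum of $k!/(k-b)!$ contractions of $T$ with $\kappa_{s+2}$. In each of them, $T$ keeps its first index and $\kappa_{s+2}$ keeps $a\ge1$ indices. By Lemmas \ref{network} and \ref{Appell}(i), the norm $|\cdot|_\flat$ grows by a factor of at most $K^sk!/(k-b)!$.

The number $j+1-k-l$ starts at $0$, is unchanged in (a), and grows by $2b$ in (b). So $k\le j+1$ throughout. Along the history of a term of type $(j,k,0)$, the numbers $s$ add up to $j$ and the numbers $b$ to $(j+1-k)/2$. Its tensor therefore obeys \eqref{Qbound}. Such a history has at most $j$ moves (b), and $k+\sum b\le j+1$ moves (a). Its last move is of kind (a), so $k\ge1$. There are at most $2^{2j+2}$ patterns of moves, $2^j$ choices for the numbers $s$, and $\prod(s+1)\le2^j$ choices for the numbers $b$. In particular, the procedure terminates modulo each power of $h$. Let $Q_{jk}$ be the sum of the tensors of all terms of type $(j,k,0)$, symmetrized in the last $k$ indices. Then $Q_{01}=I$, and \eqref{Qbound} and \eqref{formalid} hold.

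It remains to prove full symmetry. Put $P=\sum h^jQ_{jk}[A_k]$. By \eqref{formalid}, $\E P_i\phi=\E\partial_i\phi$ for all Appell polynomials $\phi$, hence for all formal series with polynomial coefficients. Using this twice,
$$\E(P_iP_l-\partial_lP_i)\phi=\E P_i\,\partial_l\phi=\E\,\partial_i\partial_l\phi.$$
Thus $\E(\partial_lP_i-\partial_iP_l)\phi=0$ for all polynomials $\phi$. The lowest nonzero coefficient of $\partial_lP_i-\partial_iP_l$ would be orthogonal to itself under the Gaussian law, so $\partial_lP_i=\partial_iP_l$. The map $e^{-\Lambda(\nabla)}$, which sends $x^k$ to $A_k$, is invertible and commutes with derivatives. Hence each field $Q_{jk}[x^k]$ has a symmetric derivative, i.\,e.\ $Q_{jk}$ is symmetric.
\end{proof}

To turn \eqref{formalid} into an estimate, we use Stein kernels as constructed in \cite{CFP}. In contrast to \cite{F}, the iteration below never differentiates the test function more than once. A \emph{canonical kernel} of order $k$ is a function in $L^2(\mu^{\otimes k})$ which is centered in each variable. Constants are canonical of order $0$. For a scalar kernel $u$ and an $\R^n$-valued kernel $w$, define linear functionals of $\phi$ by
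$$[u]=\E\,u(X_1,\dots,X_k)\phi(S),\qquad\{w\}=h\,\E\langle w(X_1,\dots,X_k),\nabla\phi(S)\rangle.$$
The variables $u(X_{i_1},\dots,X_{i_k})$, $i_1<\dots<i_k$, are orthogonal and have the same inner product with $\phi(S)$. By Bessel's inequality, and by the same argument for $w$, we get for $k\le N'\le N$
\begin{equation}\label{Bessel}
\begin{split}
|[u]|&\le\tbinom Nk^{-1/2}\|u\|_2\,\|\phi(S)\|_2,\\
|\{w\}|&\le\tbinom{N'}k^{-1/2}\|w\|_2\,\|\E(\nabla\phi(S)\mid X_1,\dots,X_{N'})\|_2.
\end{split}
\end{equation}
We identify a tensor $c$ with the multilinear kernel $c[x_1\otimes\dots\otimes x_k]$. By isotropy, $\|c\|_2=|c|_\HS$.

\begin{lemma}\label{reduction}
Let $1\le M\le N$, and let $u$ be canonical of order $k$ with $1\le k\le M$. Then
$$[u]=\sum_{b=1}^M[c_b]+\{w\},$$
where $c_b$ is a symmetric tensor of order $b$ and $w$ is canonical of order $M$. They depend linearly on $u$, and $|c_b|_\HS\le K^b\|u\|_2$, $\|w\|_2\le K^M\|u\|_2$. The same holds for $\{v\}$, $v\in\R^n$, with $|v|$ in place of $\|u\|_2$.
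\end{lemma}

\begin{proof}
By \eqref{PI} and the Riesz representation theorem, there is a linear map $\tau$ from the centered functions in $L^2(\mu)$ to $L^2(\mu;\R^n)$, of norm at most $\sigma$, with $\int gf\,d\mu=\int\langle\tau g,\nabla f\rangle\,d\mu$ for all test functions $f$. Taking $f$ linear shows that $\tau g$ is centered if $g$ is orthogonal to the linear functions. It also shows that $\vartheta(x)v:=(\tau\langle v,\cdot\rangle)(x)-v$ is centered, with norm at most $\sigma|v|$.

We attach to each kernel a counter $i$, initially $0$, such that the kernel is linear in its first $i$ variables. If a scalar kernel $u$ has order $k>i$, let $u'$ be its orthogonal projection onto the functions linear in variable $i+1$. With $\tau$ acting on this variable,
$$[u]=[u']+\{\tau(u-u')\}.$$
We raise the counter of $u'$ by one. If a vector kernel $w$ has order $k<M$, we use
$$\{w\}=[\langle w,x_{k+1}\rangle]-\{\vartheta(x_{k+1})w\}.$$
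In both rules the new kernels are canonical, and norms grow by a factor of at most $\sigma$. Apply the rules as long as possible. This produces a binary tree whose leaves are multilinear kernels, or vector kernels of order $M$.

On the path to a leaf of order $b$, the counter rises at most $b$ times, the order rises at most $b$ times, and a scalar kernel turns into a vector kernel at most $b$ times. So there are at most $2^{3b}$ such leaves, and for each the norm has grown by at most $\sigma^{3b}$. Add up the leaves of each kind and order. By exchangeability, we may symmetrize $c_b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{expansion}]
Put $\delta_0=\sqrt{d/N}\le1/K_0$, where $K_0$ is fixed at the end. In particular, $4d\le N$. Define
$$H=\sum_{j=0}^{d-1}\sum_{k=1}^{j+1}\frac{h^j}{k+1}\,Q_{jk}[A_{k+1}],\qquad\text{so that}\quad\nabla H=\sum_{j,k}h^jQ_{jk}[A_k].$$
Since $|Q_{jk}[e_i]|_\HS\le|Q_{jk}|_\flat$, Lemma \ref{Appell}(ii) and \eqref{Qbound} give
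$$\|\partial_iH(S)\|_2\le1+\sum_{j=1}^{d-1}(Kh)^j(j+1)^{(j+1)/2}\le1+\sum_{j\ge1}(K\delta_0)^j\le2$$
for large $K_0$. By Taylor's formula,
$$H''(x+y)-I=\sum_{j=1}^{d-1}\sum_{k=1}^{j+1}h^jk\sum_{l=0}^{k-1}\binom{k-1}l\,Q_{jk}[y^l\otimes A_{k-1-l}(x)].$$
If $d\ge\log n$, Lemma \ref{Appell}(iii) therefore yields
\begin{equation}\label{Hess0}
\E\sup_{|y|\le\sqrt d}|H''(S+y)-I|_\Op\le\sum_{j=1}^{d-1}\sum_{k=1}^{j+1}h^jk\,(K\sqrt d)^{k-1}|Q_{jk}|_\flat\le\sum_{j\ge1}(K\delta_0)^j.
\end{equation}

Now fix $i$ and let $\mathcal R(\phi)=\E\,\partial_iH(S)\phi(S)-\E\,\partial_i\phi(S)$. We first bound the symmetric Taylor coefficients $r_b$, $b\le2d$, of $\mathcal R(e_z)=\sum_{b\ge1}r_b[z^b]$. By Lemma \ref{Appell}(ii),
$$r_b=\sum_{j<d}\sum_{k,v}h^{s}\,k!\,\Gamma_{bkv}\big(Q_{jk}[e_i]\big)-e_i1_{\{b=1\}},\qquad s=j+b+k-2v\ge j.$$
By \eqref{formalid}, all contributions with $s<d$ cancel. Since $k!/v!\le d^{k-v}$, each of the at most $d^3$ remaining terms has norm at most
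$$K^dh^sd^{\,k-v+(j+1-k)/2}=K^d\delta_0^s\,d^{(1-b)/2}.$$
Consequently,
\begin{equation}\label{rb}
|r_b|_\HS\le(K\delta_0)^d\,d^{-b/2},\qquad1\le b\le2d.
\end{equation}

Next, $\partial_iH(S)$ is centered and of degree at most $d$. Let $u_1,\dots,u_d$ be the canonical kernels of its Hoeffding decomposition, so that $\sum_k\binom Nk\|u_k\|_2^2\le4$. By Lemma \ref{reduction} with $M=2d$,
\begin{equation}\label{Rdec}
\mathcal R=\sum_{k=1}^d\binom Nk[u_k]-\sqrt N\{e_i\}=\sum_{b=1}^{2d}[c_b]+\{w\}.
\end{equation}
As $\binom Nk\le(eN/d)^d$ for $k\le d$, we have $\|w\|_2\le(K/\delta_0)^d$. For $N'=\lceil N/2\rceil$ we have $\binom{N'}{2d}^{-1/2}\le(2\delta_0)^{2d}$. Hence by \eqref{Bessel},
\begin{equation}\label{wbound}
|\{w\}|\le(K\delta_0)^d\,\|\E(\nabla\phi(S)\mid X_1,\dots,X_{N'})\|_2.
\end{equation}

To identify the $c_b$, let $\phi$ be the Taylor polynomial of $e_z$ of degree $2d$ in $z$. Each monomial in $\nabla\phi(S)$ involves fewer than $2d$ of the $X_j$, so $\{w\}$ vanishes for every canonical $w$ of order $2d$. Put $y=\nabla\Lambda(z)=z+O(|z|^2)$. After tilting by $e_z(S)$, the $X_j$ are independent with mean $hy$. Thus, up to errors $O(|z|^{2d+1})$,
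$$\sum_{b\le2d}r_b[z^b]=\sum_{b\le2d}h^bc_b[y^b],\qquad z=\sum_{b\le2d}h^{b-1}Z_b[y^b].$$
The first identity comes from \eqref{Rdec}. The second comes in the same way from Lemma \ref{reduction} for $\{v\}$, which shows that $Z_b\colon(\R^n)^{\otimes b}\to\R^n$ has norm at most $K^b$. Substituting, we see that $h^bc_b$ is the symmetrization of
$$\sum_{l=1}^b\ \sum_{b_1+\dots+b_l=b}h^{b-l}\,r_l\circ(Z_{b_1}\otimes\dots\otimes Z_{b_l}).$$
By \eqref{rb} and $h\le d^{-1/2}$, we get $h^b|c_b|_\HS\le(K\delta_0)^dd^{-b/2}$. Since $\binom Nb^{-1/2}\le h^b(2d)^{b/2}$, \eqref{Bessel} gives $|[c_b]|\le(K\delta_0)^d\|\phi(S)\|_2$. Together with \eqref{Rdec}, \eqref{wbound} and \eqref{Hess0}, this proves the theorem for $K_0$ large enough.
\end{proof}

For Theorem \ref{local} we need the theorem of Y.~Brenier \cite{B} and R.~McCann \cite[Theorem 4.4]{M}. If $g$ and $f$ are compactly supported probability densities, there is a convex Lipschitz function $\psi$ on $\R^n$ such that $\nabla\psi$ pushes $g\,dx$ to $f\,dx$, and $g=f(\nabla\psi)\det\psi''$ almost everywhere with respect to $g\,dx$. Here $\psi''$ is the density of the absolutely continuous part of the distributional Hessian.

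\begin{proof}[Proof of Theorem \ref{local}]
Let $\chi=\min(1,(\rho-\mathrm{dist}(\cdot,D))_+)$ and $\eta^2=\nu(\mathrm{dist}(\cdot,D)\ge\rho-1)$. Then $\int|\nabla\chi|^2d\nu\le\eta^2$, and $\eta\le\nu(D)^{-1/2}e^{-\rho^2/64}$ by \eqref{Maurey}. Let $f$ be the probability density proportional to $\chi^2e^{-U}$. It is Lipschitz and supported in $D_\rho$.

Near $D_\rho$, the map $\nabla W$ is a local diffeomorphism, though possibly not injective. It pushes $f\,dx$ to the measure with density
$$g(w)=\sum_{x\in D_\rho\colon\nabla W(x)=w}\frac{f(x)}{\det W''(x)}.$$
Let $\nabla\psi$ push $g\,dx$ back to $f\,dx$ as above. Then $\Phi=\nabla\psi\circ\nabla W$ preserves $f\,dx$. We show that $\Phi$ is close to the identity.

Put $J=\psi''(\nabla W)\,W''$. Almost everywhere on $\{f>0\}$,
$$f\le g(\nabla W)\det W''=f(\Phi)\det J.$$
As a product of two positive semidefinite matrices, $J$ has nonnegative eigenvalues. Hence $\log f-\log f(\Phi)\le\mathrm{tr}\,J-n$. The left-hand side has integral zero with respect to $f\,dx$, since $f\log f$ is integrable and $\Phi$ preserves $f\,dx$. Therefore
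\begin{equation}\label{trace}
0\le\int(\mathrm{tr}\,J-n)f\,dx\le-\int\langle\Phi(x)-x,\nabla f(x)\rangle\,dx.
\end{equation}
For the second inequality, replace $\psi$ by a mollification $\psi_s$, for which it is an equality by integration by parts. As $s\to0$, we have $\nabla\psi_s\to\nabla\psi$ boundedly and $\psi_s''\to\psi''$, both almost everywhere. Preimages of null sets under $\nabla W$ are null in $D_\rho$, and $\mathrm{tr}(\psi_s''(\nabla W)W'')\ge0$ there. So Fatou's lemma applies.

By uniform convexity, $\langle\Phi-x,\nabla U\rangle\le U(\Phi)-U-|\Phi-x|^2/4$, and $U(\Phi)-U$ has integral zero with respect to $f\,dx$. Since $-\nabla f$ is proportional to $(\chi^2\nabla U-2\chi\nabla\chi)e^{-U}$, \eqref{trace} yields
$$\frac14\int\chi^2|\Phi-x|^2d\nu\le2\int\chi\,|\nabla\chi|\,|\Phi-x|\,d\nu.$$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{near}
\int\chi^2|\Phi-x|^2d\nu\le64\,\eta^2.
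\end{equation}

The function $u=\psi(\nabla W)-\langle x,\nabla W\rangle+W$ is locally Lipschitz, and $\nabla u=W''(\Phi-x)$ almost everywhere on $D_\rho$. Let $c$ be a median of $u$ under $\nu$. The functions $u_\pm=\chi\min(1,(u-c)_\pm)$ vanish with probability at least $1/2$. By the Poincar\'e-type inequality for $\nu$ and \eqref{near},
$$\int u_\pm^2\,d\nu\le2\,\mathrm{Var}_\nu(u_\pm)\le4\int|\nabla u_\pm|^2d\nu\le520\,\eta^2.$$
Define $F(y)=c+\sup_{|w|\le L}(\langle w,y\rangle-\psi(w))$, which is convex and $L$-Lipschitz. For almost every $x\in D_\rho$ and $y=\Phi(x)$, the supremum is attained at $w=\nabla W(x)$. Thus $F(\Phi)=W+c-u+\langle\nabla W,\Phi-x\rangle$, and so
$$|F-W|\le2L\,|\Phi-x|+|u-c|.$$
It follows that $\int\chi\min(1,|F-W|)\,d\nu\le(16L+33)\eta$. Since $\nu(\chi<1)\le\eta$, the proof is complete.
\end{proof}

Our last lemma removes the need for a density. The qualitative fact that identities like \eqref{approx} force absolute continuity where $I-\Theta$ is invertible is due to G.~De~Philippis and F.~Rindler \cite{DR}. We need a quantitative version, which we prove by time reversal.

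\begin{lemma}\label{smooth}
Let $Y$ be a random vector in $\R^n$ with all moments finite. Let $\zeta(Y)\in\R^n$ and $\Theta(Y)\in\R^{n\times n}$ be square integrable, and assume that for all test functions $\phi$,
\begin{equation}\label{approx}
\E\nabla\phi(Y)=\E\,\zeta(Y)\phi(Y)+\E\,\Theta(Y)\nabla\phi(Y).
\end{equation}
If $G$ is independent of $Y$, then for all $t>0$,
$$\TV(Y,Y+\sqrt t\,G)\le4\,\E|\Theta|_\HS^2+\big(t\,\E|\zeta|^2+2n\,\E|\Theta|_\HS^2\big)^{1/2}.$$
\end{lemma}

\begin{proof}
Let $Y_s=Y+B_s$ for an independent Brownian motion $B$, and let $p_s$ be its density. The functions $\zeta_s(y)=\E(\zeta\mid Y_s=y)$ and $\Theta_s(y)=\E(\Theta\mid Y_s=y)$ are smooth for $s>0$. Applying \eqref{approx} to translates of the heat kernel gives $-\nabla p_s=p_s\zeta_s-\mathrm{div}(p_s\Theta_s)$, with the divergence taken along rows. That is, $(I-\Theta_s)\nabla\log p_s=\mathrm{div}\,\Theta_s-\zeta_s$. Hence
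\begin{equation}\label{drift}
|\nabla\log p_s|^2\le8|\zeta_s|^2+8n|\nabla\Theta_s|_\HS^2\qquad\text{on }\{|\Theta_s|_\HS\le1/2\}.
\end{equation}

Fix $0<s_0<t/2$. The reversed process $\hat Y_r=Y_{t/2-r}$, $0\le r\le t/2-s_0$, satisfies $d\hat Y_r=\nabla\log p_{t/2-r}(\hat Y_r)\,dr+d\hat B_r$, where $\hat B$ is a Brownian motion in the filtration of $\hat Y$, see \cite{Fo}. By the Markov property, $M_r=\Theta_{t/2-r}(\hat Y_r)$ is the martingale of conditional expectations of $\Theta(Y)$ in this filtration. Doob's inequality and It\^o's formula give
$$\PP\big(\sup_r|M_r|_\HS>\tfrac12\big)\le4\,\E|\Theta|_\HS^2,\qquad\E\int|\nabla\Theta_{t/2-r}(\hat Y_r)|_\HS^2\,dr\le\E|\Theta|_\HS^2.$$
Let $b_r$ be the drift of $\hat Y$ multiplied by $1_{\{|M_r|_\HS\le1/2\}}$, and put $Y'=\hat Y_0+\int b_r\,dr+\hat B_{t/2-s_0}$. Then $Y'=Y_{s_0}$ outside the event above. By Girsanov's theorem (cf.\ \cite{Le}), the relative entropy of $Y'$ with respect to $\hat Y_0+\hat B_{t/2-s_0}$, which has the law of $Y_{t-s_0}$, is at most $\frac12\E\int|b_r|^2dr$. By \eqref{drift}, this is at most $2t\,\E|\zeta|^2+4n\,\E|\Theta|_\HS^2$. Pinsker's inequality now gives the asserted bound for $\TV(Y_{s_0},Y_{t-s_0})$. Let $s_0\to0$, using that $\TV$ is lower semicontinuous under weak convergence.
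\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put
$$d=\big\lfloor\eps^2N/(16K_0)^2\big\rfloor,\qquad R=e^{d/10^4},\qquad t_0=R^{-4}.$$
If $R<10^4\sigma n$, then $\eps^2N\le K\log(2n)$ and \eqref{mainbound} is trivial. So assume $R\ge10^4\sigma n$. It suffices to find $\nu$ with $\TV(S,\nu)\le1/R$. Note that $d\ge\log n$, that $2\le\sqrt d\le R$, and that $\delta\le\eps/16$ in Theorem \ref{expansion}.

For $t\in[t_0,1]$, let $\mu_t$ and $p_t$ be the law and the density of $S^{(t)}=\sqrt{1-t}\,S+\sqrt t\,G$. This is the normalized sum of $N$ copies of $\sqrt{1-t}\,X+\sqrt t\,G$, which is isotropic and satisfies \eqref{PI} with the same $\sigma$. Let $\mathcal F$ be the class of convex $3R$-Lipschitz functions on $\R^n$. For $F\in\mathcal F$, define
$$q=e^{-(1-\eps)|x|^2/2-F},\qquad Z=\int q\,dx,\qquad\nu=Z^{-1}q\,dx,\qquad\ell=\log\frac{p_t}q.$$
The measure $\nu$ is $(1-\eps)$-uniformly log-concave. Set
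$$\alpha(t,F)=\int\min(1,|\ell|)\,d\mu_t,\qquad\Delta(t)=\inf_{F\in\mathcal F}\alpha(t,F).$$

\emph{Step 1: if $\alpha=\alpha(t,F)\le2R^{-20}$, then $Z\le2e^2$ and $\TV(\mu_t,\nu)\le R^{-2}$.}

We have $-\nabla\log p_t(S^{(t)})=\E(G\mid S^{(t)})/\sqrt t$, and $\|S^{(t)}\|_4\le\sqrt n+3\sigma$ by \cite[Lemma 2.2]{GS}. Therefore $\|\nabla\ell\|_{L^4(\mu_t)}\le2\sqrt n\,R^2+4R\le R^3$. Put
$$\beta=\mu_t(1\le|\ell|\le2),\qquad f=\min(1,(|\ell|-1)_+).$$
Then $\int|\nabla f|^2d\mu_t\le R^6\sqrt\beta$ and $\int|\nabla f|^2d\nu\le e^2Z^{-1}R^6\sqrt\beta$. Also $\mu_t(f=0)\ge1/2$ and $\nu(f=0)\ge1/(2eZ)$. For any probability measure, $\mathrm{Var}(f)\ge\PP(f=0)\,\PP(f=1)$. So the Poincar\'e-type inequalities for $\mu_t$ and $\nu$ give
\begin{equation}\label{tails}
\mu_t(|\ell|\ge2)\le R^8\sqrt\beta,\qquad\nu(|\ell|\ge2)\le R^7\sqrt\beta.
\end{equation}
As $\beta\le\alpha$, we get $\nu(|\ell|\ge2)\le2R^{-3}$, and hence $Z\le2\int_{\{|\ell|<2\}}q\,dx\le2e^2$. Moreover,
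$$\TV(\mu_t,\nu)\le\int|p_t-q|\,dx\le e^2\alpha+\mu_t(|\ell|\ge2)+Z\nu(|\ell|\ge2)\le R^{-2}.$$

\emph{Step 2: if $\Delta(t)\le R^{-20}$, then $\Delta(t)\le R^{-40}$.}

Let $H$ be the polynomial of Theorem \ref{expansion} for $S^{(t)}$. The last $\lfloor N/2\rfloor$ summands contain a Gaussian component of variance at least $t/3$. By Gaussian integration by parts, the last norm in \eqref{IBP} is at most $\sqrt{3/t}\,\|\phi(S^{(t)})\|_2$. Since test functions are dense in $L^2(\mu_t)$, it follows that
$$\|\nabla H+\nabla\log p_t\|_{L^2(\mu_t)}\le3\sqrt n\,R^2\delta^d.$$
By \eqref{PI}, after adding a constant to $H$,
\begin{equation}\label{Hp}
\|H+\log p_t\|_{L^2(\mu_t)}\le R^{-200}.
\end{equation}
Consider the compact set
$$D=\Big\{x\colon|x|\le R,\ |\nabla H(x)|\le R,\ \sup_{|y|\le\sqrt d}|H''(x+y)-I|_\Op\le\eps/2\Big\}.$$
By Theorem \ref{expansion} and Markov's inequality, $\mu_t(D)\ge1/2$. On $D_{\sqrt d}$, the function $W=H-(1-\eps)|x|^2/2$ satisfies $0<W''\le I$ and $|\nabla W|\le3R$.

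Choose $F\in\mathcal F$ with $\alpha(t,F)\le\Delta(t)+R^{-100}$, and let $\nu,\ell,\beta$ refer to this $F$. By Step 1,
$$\nu(D)\ge(eZ)^{-1}\mu_t(D\cap\{|\ell|\le1\})\ge1/(8e^3).$$
Since $e^{-d/64}\le R^{-156}$, Theorem \ref{local} provides $F'\in\mathcal F$ with $\int\min(1,|F'-W|)\,d\nu\le R^{-150}$. On $\{|\ell|\le2\}$ we have $\mu_t\le2e^4\nu$. In view of \eqref{Hp}, this gives
$$\alpha(t,F')\le\mu_t(|\ell|>2)+R^{-100}.$$
Now the near-optimality of $F$ implies
$$\beta+\mu_t(|\ell|>2)\le\alpha(t,F)\le\alpha(t,F')+R^{-100}\le\mu_t(|\ell|>2)+2R^{-100}.$$
Thus $\beta\le2R^{-100}$, and by \eqref{tails}, $\Delta(t)\le\alpha(t,F')\le R^8\sqrt\beta+R^{-100}\le R^{-40}$.

\emph{Step 3: continuity in $t$.}

For every $F\in\mathcal F$, the difference $|\alpha(t,F)-\alpha(s,F)|$ is at most
$$\E\min\Big(1,\ \Big|\log\frac{p_t(S^{(t)})}{p_s(S^{(s)})}\Big|+\big||S^{(t)}|^2-|S^{(s)}|^2\big|+3R\,|S^{(t)}-S^{(s)}|\Big).$$
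This tends to $0$ as $s\to t$, so $\Delta$ is continuous on $[t_0,1]$. Some $F\in\mathcal F$ equals $\eps|x|^2/2+\frac n2\log(2\pi)$ for $|x|\le3R$. Hence $\Delta(1)\le\PP(|G|>3R)\le e^{-R^2}\le R^{-40}$. By Step 2, $\Delta$ takes no value in $(R^{-40},R^{-20}]$. Therefore $\Delta(t_0)\le R^{-40}$, and Step 1 yields a $(1-\eps)$-uniformly log-concave $\nu$ with $\TV(\mu_{t_0},\nu)\le R^{-2}$.

\emph{Step 4: removing the Gaussian component.}

Apply Theorem \ref{expansion} to $S$ itself. By the Riesz representation theorem, \eqref{IBP} implies \eqref{approx} for $Y=S$, with $\E|\zeta|^2\le9n$ and $\E|\Theta|_\HS^2\le2n\delta^{2d}$. By Lemma \ref{smooth}, $\TV(S,S+\sqrt{t_0}\,G)\le4\sqrt n\,R^{-2}$. Given $S$, the vectors $S+\sqrt{t_0}\,G$ and $S^{(t_0)}$ are Gaussian with covariance $t_0I$, and their means differ by at most $t_0|S|$. So their distance in total variation is at most $\sqrt{t_0}\,\E|S|\le\sqrt n\,R^{-2}$. Altogether, $\TV(S,\nu)\le6\sqrt n\,R^{-2}\le1/R$.
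\end{proof}

\section{Applications}

We keep the assumptions of Theorem \ref{main}, and denote the right-hand side of \eqref{mainbound} by $\theta$. Up to an event of probability $\theta$, the sum $S_N$ inherits the properties of uniformly log-concave measures. We use two of them. By L.~Caffarelli \cite{C}, a $\lambda$-uniformly log-concave vector $Y$ has the law of $\nabla\psi(G)$, where $\psi$ is convex and $\nabla\psi$ is $\lambda^{-1/2}$-Lipschitz. By G.~Harg\'e \cite{H}, $\E g(Y-\E Y)\le\E g(\lambda^{-1/2}G)$ for all convex $g$.

\begin{proposition}\label{Lip}
Let $X$ be isotropic and satisfy \eqref{PI}, and let $0<\eps\le1/2$. There are a $(1-\eps)^{-1/2}$-Lipschitz map $\Phi$ and a coupling of $S_N$ with a standard Gaussian vector $G'$ such that $\PP(S_N\ne\Phi(G'))\le\theta$. If $\theta\le1/8$, then for every norm with $\|x\|\le b|x|$ and all $r\ge0$,
$$\PP\Big(\|S_N\|>\frac{\E\|G\|+br}{\sqrt{1-\eps}}+4b\Big)\le e^{-r^2/2}+\theta.$$
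\end{proposition}

\begin{proof}
The first claim follows from Theorem \ref{main} and Caffarelli's theorem. Let $Y=\Phi(G')$ and $|v|=1$. By Chebyshev's inequality, $\PP(|\langle Y,v\rangle|>2)\le1/4+\theta<1/2$. So the median of $\langle Y,v\rangle$ lies in $[-2,2]$, and since its variance is at most $2$, we get $|\E Y|\le4$. Now apply Harg\'e's inequality and Gaussian concentration to $\|Y-\E Y\|$.
\end{proof}

This applies, for instance, to operator norms of random matrices and injective norms of random tensors with dependent entries. For log-concave summands, related comparisons of norms appear in \cite{RH}.

Unlike \eqref{PI}, uniform log-concavity survives conditioning on convex sets. Hence $S_N$ shows higher order concentration with the Gaussian exponent $2/k$, up to a small error, even after conditioning on a convex event of exponentially small probability. As in \cite{GS}, $|f^{(j)}|_\Op$ is the supremum of the $j$-th derivative over $j$-tuples of unit vectors.

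\begin{proposition}
Let $X$ be isotropic and satisfy \eqref{PI}, and take $\eps=1/2$. Let $\Omega\subset\R^n$ be a convex Borel set with $\theta':=2\theta/\PP(S_N\in\Omega)\le1/8$, and let $\mu_\Omega$ be the law of $S_N$ given $S_N\in\Omega$. Let $f\in\mathcal C^k(\R^n)$ have median $m$ under $\mu_\Omega$. Then for all $r>0$,
$$\mu_\Omega\Big(|f-m|>\sqrt{8k}\sum_{j=1}^{k-1}\frac{r^j}{j!}\big\||f^{(j)}|_\Op\big\|_{L^2(\mu_\Omega)}+\frac{r^k}{k!}\sup_{\R^n}|f^{(k)}|_\Op\Big)\le8e^{-r^2/8}+\theta'.$$
\end{proposition}

\begin{proof}
The measure $\nu_\Omega=\nu(\,\cdot\mid\Omega)$ is $\frac12$-uniformly log-concave, and $\TV(\mu_\Omega,\nu_\Omega)\le\theta'$. Let $D_\pm$ be the set where $\pm(f-m)\le0$ and each $|f^{(j)}|_\Op$, $j<k$, is at most $\sqrt{8k}$ times its $L^2(\mu_\Omega)$-norm. Then $\mu_\Omega(D_\pm)\ge3/8$, so $\nu_\Omega(D_\pm)\ge1/4$. By Taylor's formula, no point within distance $r$ of both sets lies in the event in question. The claim follows from \eqref{Maurey}.
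\end{proof}

Finally, we show that the number of summands in Theorem \ref{main} is of the right order, and that $\nu$ cannot be taken to be the standard Gaussian law.

\begin{proposition}\label{sharp}
\textup{(i)} There is an isotropic $X$ with $\sigma^2=3$ such that $\TV(S_N,\nu)\ge1-(1-2^{-N})^n$ for every absolutely continuous $\nu$.

\textup{(ii)} Let $X$ have independent centered standard exponential coordinates, so that $\sigma^2=4$. If $n/N\to\infty$, then $\TV(S_N,G)\to1$. Moreover, there is an absolute $c>0$ with the following property. Fix $\lambda\in(0,c)$ and $0<\eps<c\sqrt\lambda$, and let $n=\lceil e^{\lambda N}\rceil$. Then for all large $N$, every $(1-\eps)$-uniformly log-concave $\nu$ satisfies $\TV(S_N,\nu)>1/8$.
\end{proposition}

\begin{proof}
(i) Take independent coordinates $(g_+-\E g_+)/\sqrt{\mathrm{Var}\,g_+}$, where $g$ is standard normal. As $\mathrm{Var}\,g_+>1/3$, \eqref{PI} holds with $\sigma^2=3$. Each coordinate of $S_N$ equals its minimal value with probability $2^{-N}$.

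(ii) The function $\sum_ix_i^3$ has mean $2n/\sqrt N$ under $S_N$, mean $0$ under $G$, and variance $O(n)$ under both. This gives the first claim. For the second, let $y>0$ solve $y-\log(1+y)=\lambda$. By Cram\'er's theorem, the largest coordinate of $S_N/\sqrt N$ converges to $y$ in probability. Suppose $\TV(S_N,\nu)\le1/8$ for infinitely many $N$. As in Proposition \ref{Lip}, all coordinates have median at most $2$ under $\nu$. By Caffarelli's theorem, Gaussian concentration and a union bound,
$$\max_ix_i\le\Big(\sqrt{2\lambda/(1-\eps)}+o(1)\Big)\sqrt N$$
with $\nu$-probability tending to $1$. Hence $1-\eps\le2\lambda/y^2=1-2y/3+O(y^2)$. Since $y\sim\sqrt{2\lambda}$ as $\lambda\to0$, this contradicts $\eps<c\sqrt\lambda$ if $c$ is small.
\end{proof}

\end{document}
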